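# Global Entropy Regularization of Probabilistic Circuits: A Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization fits a deterministic probabilistic circuit (PC) by maximizing the average log-likelihood plus $\tau$ times the entropy of the model. This objective is multi-modal, and the algorithm of Liu and Van den Broeck is only guaranteed to converge to a stationary point. We determine how closely the *global* optimum can be approached in polynomial time. For PCs of polynomial size over $K$ Boolean variables, the answer changes at $\tau K\log 2=1$. Below this threshold, a new closed-form update finds an $\varepsilon$-global optimum of a PC $p$ in $O(|p|\log(|p|/\varepsilon))$ operations, even for exponentially small $\varepsilon$. Above it, with $\Delta_0=\tau K\log 2-1$, the same algorithm has additive error $(1+o(1))\min\{\Delta_0,\Delta_0^2\}$, and improving this by a factor $K^\delta$ is NP-hard for every $\delta>0$. We also give a nearly sharp condition under which the objective has exactly one stationary point.

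## 1 Introduction

Probabilistic circuits are computation graphs whose structure makes many inference queries exact and efficient (Choi et al., 2020). For deterministic PCs, maximum-likelihood parameters have a closed form (Kisa et al., 2014), and the entropy can be evaluated in linear time. Liu and Van den Broeck (2021) used these facts to counter overfitting by adding $\tau$ times the entropy to the log-likelihood. Their Theorem 4 states that a coordinate-ascent algorithm converges monotonically to a stationary point of this objective.

That guarantee bounds neither the quality of the limit nor the number of iterations. The same paper gives an example with several local maxima, but leaves open whether global optimization is computationally hard. Later work on PCs studies mini-batch EM (Liu et al., 2025), curvature penalties (Suresh et al., 2026), and sample complexity (Leland and Choi, 2026). To our knowledge, the guarantee for entropy regularization has not been improved.

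This paper replaces stationarity by a global guarantee that holds for every deterministic PC, every dataset, and every $\tau>0$. We give an algorithm with an explicit error bound and iteration count (Theorem 2). Its error can be made exponentially small when $1/\tau$ is sufficiently larger than the logarithm of the support size. On the other side of this threshold, its error is optimal up to an arbitrarily small power of the number of variables, unless $\mathrm P=\mathrm{NP}$ (Theorem 1).

The analysis also strengthens the guarantee of the original algorithm. Below the threshold, every stationary point is almost globally optimal. If the margin also exceeds the logarithm of the sample size, up to logarithmic terms in the circuit size and $1/\tau$, then the stationary point is unique (Theorem 3). Both statements are nearly sharp (Proposition 1).

**Notation.** Logarithms are natural. We write $H$ for Shannon entropy, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\mathbb E_p f=\sum_{\mathbf x}p(\mathbf x)f(\mathbf x)$. There are $K$ variables, each with finitely many values.

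## 2 Two Ideas for Global Optimization

Consider models $p_\theta$ with a common finite support $S$, and put $U=\log|S|$. Given a data distribution $q$ on $S$, the objective is

$$L(\theta)=\mathbb E_q\log p_\theta+\tau H(p_\theta),\qquad L^*=\max_\theta L(\theta).\tag{1}$$

**Surprisal as pseudo-data.** For a positive distribution $p$ on $S$, define

$$\beta_p(f)=\sum_{\mathbf x\in S}p(\mathbf x)\bigl(1-\log p(\mathbf x)\bigr)f(\mathbf x).$$

The function $(2-u)e^u$ is convex for $u\le0$. Summing its tangent inequality at $u=\log p(\mathbf x)$ gives, for every positive distribution $p'$,

$$H(p')-H(p)\ \ge\ \beta_p\bigl(\log(p'/p)\bigr).\tag{2}$$

We can therefore improve (1) by adding each $\mathbf x$ to the data with weight $\tau p(\mathbf x)(1-\log p(\mathbf x))$ and refitting by maximum likelihood.

**Capping the regularization strength.** A global guarantee needs a converse of (2). The function $(R-2+u)e^u$ is convex for $u\ge-R$, and the assignments with $\log p(\mathbf x)<-R$ have total probability at most $e^{U-R}$. For $R$ slightly above $U$, this reverses (2) at the price of $R\,\mathrm{KL}(p\|p')$ and a small remainder. One refitting step absorbs this price if $1/\tau+H(p)\ge R$. When that condition fails, we lower the strength of the step to $1/(R-H(p))$ and bound the resulting loss.

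Several ingredients have precedents. Shifting an objective by a constant to obtain positive pseudo-counts underlies the extended Baum–Welch method (Gopalakrishnan et al., 1991). Kunstner et al. (2021) analyze EM as mirror descent, and Liu et al. (2025) use that view to combine data flows with model flows in PCs. Our contraction argument follows the pattern of relative smoothness and relative strong convexity (Bauschke et al., 2017; Lu et al., 2018). Those results need convexity, which we replace by the approximate converse of (2) and the cap.

## 3 Background and Motivation

**Definition 1 (Deterministic PC).** A PC is a rooted DAG of input, product, and sum units. An input unit is the indicator of one value of one variable. A product unit computes $p_n=\prod_c p_c$ over children with disjoint scopes. A sum unit computes $p_n=\sum_c\theta_{n,c}\,p_c$ over children with equal scopes and disjoint supports, where $(\theta_{n,c})_c$ is a probability vector. The root $n_r$ is a sum unit, and $|p|$ is the number of edges.

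A learnable categorical input is a sum of indicators, so it is covered. All positive parameter vectors give the same support $S$, and one bottom-up counting pass computes $U$. We call $\theta$ *stationary* if it is positive and the gradient of $L$ along the parameter simplices vanishes.

**Definition 2 (Flows).** The *tree* of $\mathbf x\in S$ starts at the root. It keeps all children of each product unit, and at each sum unit it keeps the child whose support contains $\mathbf x$. Let $F_n(\mathbf x)$ and $F_{n,c}(\mathbf x)$ indicate that the tree contains the unit $n$ and the sum edge $(n,c)$. For a unit or sum edge $a$, define

$$d_a=\mathbb E_qF_a,\qquad \mu_a=\mathbb E_{p_\theta}F_a,\qquad b_a=\beta_{p_\theta}(F_a).$$

Each unit occurs at most once in a tree, each sum edge occurs in some tree, and $p_\theta(\mathbf x)=\prod\theta_{n,c}^{F_{n,c}(\mathbf x)}$. For $N$ samples, the data flows $d$ are computed once in $O(N|p|)$ time.

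The entropies $h_n=H(p_n)$ vanish at input units and add at product units. At sum units they satisfy

$$h_n=\sum_c\theta_{n,c}(h_c-\log\theta_{n,c}).\tag{3}$$

Both computations are given by Liu and Van den Broeck (2021).

**Motivation.** Those authors tune $\tau$ over $\{0.001,0.01,0.1\}$ on benchmarks with 16 to 1556 Boolean variables. The product $\tau K\log2$ then ranges from about $0.01$ to about $100$, so both sides of the threshold occur in practice.

## 4 How Close to the Optimum Can We Get?

We first show what cannot be achieved (Sec. 4.1), then give an algorithm that nearly matches this limit (Sec. 4.2), and finally return to stationary points (Sec. 4.3).

### 4.1 Hardness Above the Threshold

**Theorem 1.** *Fix $\delta\in(0,1)$. Let $\tau=\tau(K)>0$ be bounded, rational, and computable in time polynomial in $K$. Suppose that $1/\tau\le K\log2-K^\delta$ for all large $K$, and put $\Delta_0=\tau K\log2-1$. For deterministic PCs over $K$ Boolean variables, it is NP-hard to approximate $L^*$ within additive error*

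$$K^{-\delta}\min\{\Delta_0,\Delta_0^2\},$$

*or to find parameters within this error of optimal. This holds for PCs of size $O(K)$ with three layers of sum units, and datasets of polynomial size with two distinct samples.*

The proof is in Sec. A.4. If $\tau K\log 2$ tends to a constant above $1$, then error $K^{-\delta}$ is NP-hard for every $\delta>0$. If $\tau$ is a fixed constant, then error $K^{1-\delta}$ is NP-hard, although unregularized maximum likelihood already has error at most $\tau K\log2$.

### 4.2 A Closed-Form Algorithm with a Global Guarantee

The pseudo-data of Sec. 2 enter only through the flows $b$, which take one top-down pass. The root has $(\mu_{n_r},b_{n_r})=(1,1+h_{n_r})$. A product unit sends its own pair to each child. A sum unit $n$ sends to its child $c$ the pair

$$\mu_{n,c}=\theta_{n,c}\mu_n,\qquad b_{n,c}=\theta_{n,c}\bigl(b_n+\mu_n(h_c-h_n-\log\theta_{n,c})\bigr).\tag{4}$$

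Each unit adds up the pairs it receives. This is the circuit version of known dynamic programs for entropy gradients (Mann and McCallum, 2007; Li and Eisner, 2009).

For an accuracy $\varepsilon\in(0,1]$, set

$$M=3\tau+|p|(1+\tau U),\qquad R=U+1+\log\frac M\varepsilon,\qquad \Delta=\max\{\tau R-1,0\},$$

$$\gamma=\frac{R}{1+\max\{R,1/\tau\}},\qquad T=1+\left\lceil\frac{\log(2RM/\varepsilon)}{\log(1/\gamma)}\right\rceil .$$

> **Algorithm 1: Capped surprisal updates**
>
> **Input:** a deterministic PC, data flows $d$, strength $\tau$, accuracy $\varepsilon$.
>
> 1. Choose any positive $\theta^0$.
> 2. For $t=0,\dots,T-1$:
>    - Compute $h,\mu,b$ at $\theta^t$ by (3) and (4).
>    - Set $\sigma=\min\{\tau,\ 1/(R-h_{n_r})\}$.
>    - For every sum edge, set
>    $$\theta^{t+1}_{n,c}=\frac{d_{n,c}+\sigma b_{n,c}}{d_n+\sigma b_n}.\tag{5}$$
> 3. Return the iterate $\hat\theta$ with the largest value of $L$.

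**Theorem 2.** *For every deterministic PC, every distribution $q$ on its support, every $\tau>0$, and every positive initialization, Algorithm 1 uses $O(T|p|)$ operations and returns $\hat\theta$ with*

$$L(\hat\theta)\ \ge\ L^*-\varepsilon-\min\{\Delta,\Delta^2\}.$$

*In all cases $T=O(R\log(2RM/\varepsilon))$. If $\tau R\le\lambda<1$, then $\hat\theta$ is an $\varepsilon$-global optimum, $L(\theta^t)$ is nondecreasing, and $T\le2+\log(2RM/\varepsilon)/\log(1/\lambda)$.*

The proof, in Sec. A.2, shows that each iteration either meets the error bound or shrinks the KL divergence to a global optimum by the factor $\gamma$. Operations are arithmetic operations and logarithms. Sec. B.1 shows that polynomially many bits suffice.

To compare the two theorems, take Boolean variables and $|p|=\mathrm{poly}(K)$. If $\tau K\log2$ is at most a constant below $1$, Algorithm 1 reaches error $\varepsilon$ in $O(|p|\log(|p|/\varepsilon))$ operations. This holds for all large $K$ and all $\varepsilon\ge e^{-cK}$, where $c>0$ depends on that constant.

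In the range of Theorem 1, take $\varepsilon=K^{-3}$. Then $\Delta\le\Delta_0+O(\tau\log K)=(1+o(1))\Delta_0$ and $\Delta_0\ge1/K$. The error is thus at most $(1+o(1))\min\{\Delta_0,\Delta_0^2\}$, which matches Theorem 1 up to the factor $K^\delta$.

### 4.3 Stationary Points Below the Threshold

The next result applies to any method that reaches a stationary point, including that of Liu and Van den Broeck. Let $d_{\min}$ be the smallest nonzero flow $d_{n,c}$. Zero flows are allowed, and $d_{\min}\ge1/N$ for a dataset of $N$ samples.

**Theorem 3.** *For every deterministic PC and every distribution $q$ on its support:*

1. *Every stationary $\theta$ satisfies $L^*-L(\theta)\le M\exp\bigl(U-H(p_\theta)-1/\tau\bigr)$.*
2. *If $\tau\le1$ and*
$$\frac1\tau\ \ge\ U+\log\frac1{d_{\min}}+\log\frac{12|p|^6}{\tau^2},\tag{6}$$
*then $L$ has exactly one stationary point, and it is the global maximizer.*

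For example, (6) holds at $\tau=0.001$ for every PC with at most $1200$ Boolean variables and $10^9$ edges, on every dataset with at most $10^9$ samples.

Neither the exponential in part 1 nor the first two terms on the right of (6) can be improved.

**Proposition 1.** *Let $K$ be large and $1/\tau\ge K\log2+2\log K$. There are a deterministic PC of size $O(K)$ over $K$ Boolean variables, with $U=K\log2-O(1)$, and a dataset of $O(\tau^{-1}e^{1/\tau-U})$ samples, such that $L$ has a local maximum with $L^*-L(\theta)=\Omega(\tau e^{U-1/\tau})$.*

The proofs are in Secs. A.3 and A.5.

## 5 Conclusions

Global entropy regularization of deterministic PCs has a tractability threshold at $\tau\log|S|=1$. Below it, a closed-form update approaches the global optimum at a geometric rate. Above it, the same algorithm attains nearly the best error possible in polynomial time, unless $\mathrm P=\mathrm{NP}$.

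Our results concern the objective (1). They do not cover the additional Laplace pseudocounts used in the experiments of Liu and Van den Broeck. Treating these, and closing the factor $K^\delta$ between Theorems 1 and 2, remain open.

# Supplementary Material

## A Proofs

### A.1 Useful Lemmas

Let $\mathcal F$ be the linear span of the functions $F_{n,c}$ on $S$. It contains $\log p_\theta$ for every positive $\theta$. Put $\Lambda=|p|(1/\tau+U)$, so that $M=\tau(3+\Lambda)$.

Flows are conserved. We have $F_{n_r}=1$, and $F_n=\sum_cF_{n,c}$ at a sum unit. For a non-root unit $c$, the function $F_c$ is the sum of $F_{n,c}$ over its sum parents and of $F_n$ over its product parents.

**Lemma 1.** *Let $\theta$ be positive and let $n$ be a sum unit. Conditionally on $F_n=1$, the variables in the scope of $n$ have law $p_n$. The quantities $H(p_\theta)-\mu_nh_n$, $\mu_n$, and $h_c$ for children $c$ do not depend on the parameters of $n$. Moreover, (4) holds.*

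*Proof.* A tree containing $n$ consists of an outer part $o$ and an arbitrary tree $y$ rooted at $n$. Its probability is $w(o)p_n(y)$, where $w(o)$ does not involve the parameters of $n$ and $\sum_ow(o)=\mu_n$. These trees contribute $-\sum_ow(o)\log w(o)+\mu_nh_n$ to the entropy. The remaining trees do not use the parameters of $n$. Finally, with $w_*=\sum_ow(o)(1-\log w(o))$,

$$b_n=w_*+\mu_nh_n,\qquad b_{n,c}=\theta_{n,c}\bigl(w_*+\mu_n(h_c-\log\theta_{n,c})\bigr).\qquad\square$$

This entropy decomposition also appears in the proof of Theorem 4 of Liu and Van den Broeck. The next lemma applies the standard moment matching of maximum likelihood to the augmented data.

**Lemma 2.** *Let $p=p_\theta$ with $\theta$ positive, and let $\theta^+$ be its update (5) for some $\sigma>0$. Put $p^+=p_{\theta^+}$ and $Z=1+\sigma+\sigma H(p)$. Then $\theta^+$ is positive and*

$$Z\,\mathbb E_{p^+}f=\mathbb E_qf+\sigma\beta_p(f)\qquad(f\in\mathcal F).\tag{7}$$

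*Proof.* The function $\nu=(q+\sigma p(1-\log p))/Z$ is a positive distribution on $S$, and $\theta^+_{n,c}=\mathbb E_\nu F_{n,c}/\mathbb E_\nu F_n>0$. The expected flows under $\nu$ and $p^+$ agree at the root. If they agree at a sum unit, they agree on its outgoing edges by the formula for $\theta^+$. Conservation and top-down induction show that they agree everywhere. $\square$

**Lemma 3.** *The maximum of $L$ is attained, and every local maximum of finite value is stationary. If $\theta$ is stationary and $p=p_\theta$, then*

$$d_{n,c}=\theta_{n,c}\bigl(d_n-\tau\mu_n(h_c-h_n-\log\theta_{n,c})\bigr),\tag{8}$$

$$\mathbb E_qf=\mathbb E_p\bigl[(1+\tau H(p)+\tau\log p)f\bigr]\qquad(f\in\mathcal F).\tag{9}$$

*Furthermore, $-\log p_n\le\Lambda$ on the support of every unit $n$.*

*Proof.* With $0\log0=0$, the function $L$ is upper semicontinuous on the closed product of simplices, so it attains its maximum. By Lemma 1 and continuity, the part of $L$ that depends on the parameters of $n$ is

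$$\sum_cd_{n,c}\log\theta_{n,c}+\tau\mu_n\sum_c\theta_{n,c}(h_c-\log\theta_{n,c}).\tag{10}$$

Consider a local maximum of finite value, and suppose all ancestors of $n$ have positive parameters. Then $\mu_n>0$. If $\theta_{n,c}=0$, then $d_{n,c}=0$, and moving a small mass $\zeta$ to this edge gains $\tau\mu_n\zeta\log(1/\zeta)-O(\zeta)>0$. By top-down induction, the local maximum is positive and hence stationary.

At a stationary point, the partial derivatives of (10) do not depend on $c$. Averaging them with weights $\theta_{n,c}$ shows that their common value is $d_n+\tau\mu_n(h_n-1)$. This gives (8).

Combining (8) with (4) yields $d_{n,c}+\tau b_{n,c}=\theta_{n,c}(d_n+\tau b_n)$. Thus $\theta$ is a fixed point of (5) with $\sigma=\tau$, and (7) becomes (9).

Finally, take $f=F_{n,c}$ in (9). Since $p(\mathbf x)\le\mu_{n,c}\le\theta_{n,c}$ whenever $F_{n,c}(\mathbf x)=1$,

$$0\le d_{n,c}\le\mu_{n,c}(1+\tau U+\tau\log\theta_{n,c}).$$

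So $-\log\theta_{n,c}\le1/\tau+U$. A tree has at most $|p|$ sum edges, which proves the last claim. $\square$

We now prove the approximate converse of (2).

**Lemma 4.** *Let $p,p^*$ be positive distributions on $S$ with entropies $H,H^*$, and suppose $-\log p^*\le\Lambda$. Let $R\ge1$ and $s\in[0,1]$, where either $s=0$ or $R\ge1+H^*$. Then, with $f=\log(p^*/p)$,*

$$(1+s)(H^*-H)\ \le\ \beta_p(f)+R\,\mathrm{KL}(p\|p^*)+s^2(R-H^*)+(3+\Lambda)e^{U-R}.$$

*Proof.* Let $\psi(u)=(R-2+u)e^u$. Then $\psi'(u)=(R-1+u)e^u$ and $\psi''(u)=(R+u)e^u$. The global minimum of $\psi$ is $-e^{1-R}$, attained at $u_0=1-R\le0$, and $\psi$ is convex on $[u_0,\infty)$. We claim that for all real $u$ and all $u'\ge-\Lambda$,

$$\psi(u')-\psi(u)-\psi'(u)(u'-u)\ \ge\ -(3+\Lambda)e^{-R}.\tag{11}$$

- Suppose $u\ge u_0$. The tangent at $u$ lies below $\psi$ on $[u_0,\infty)$. It is nondecreasing, so to the left of $u_0$ it is at most $\psi(u_0)=\min\psi$. The left side of (11) is therefore nonnegative.
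- Suppose $u<u_0$. Then $\psi(u)<0$, $-e^{-R}\le\psi'(u)<0$, and $u'-u\ge-\Lambda$. The left side is at least $-e^{1-R}-\Lambda e^{-R}$.

Apply (11) with $u=\log p(\mathbf x)$ and $u'=\log p^*(\mathbf x)+s$, and sum over $S$. Since $\psi'(\log p)=Rp-p(1-\log p)$, the left sides add up to

$$e^s(R-2+s-H^*)-(R-2-H)-s(R-1-H)+R\,\mathrm{KL}(p\|p^*)+\beta_p(f).$$

The first three terms equal

$$(R-1-H^*)(e^s-1-s)+\bigl(e^s(s-1)+1\bigr)-(1+s)(H^*-H).$$

By their power series, both $e^s-1-s$ and $e^s(s-1)+1$ are at most $s^2$ on $[0,1]$. The lemma follows. $\square$

### A.2 Proof of Theorem 2

Let $p^*$ be the distribution of a global maximizer. By Lemma 3, $-\log p^*\le\Lambda$. Since $M\ge1\ge\varepsilon$, we also have $R\ge U+1$.

**One iteration.** Consider a step from $p$ to $p^+$. Write $H,H^+,H^*$ for the three entropies, and put $D=H^*-H$, $f=\log(p^*/p)$, and $g=\log(p^+/p)$. Applying (7) to $f-g$ gives

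$$L^*-L(\theta^+)=-Z\,\mathrm{KL}(p^+\|p^*)-\sigma\beta_p(f)+\sigma\beta_p(g)+\tau(H^*-H^+).$$

Bound $\beta_p(g)$ by (2) and $-\beta_p(f)$ by Lemma 4. The remainder satisfies $\sigma(3+\Lambda)e^{U-R}\le Me^{U-R}=\varepsilon/e$. Hence, for every $s\in[0,1]$,

$$L^*-L(\theta^+)\le\sigma R\,\mathrm{KL}(p\|p^*)-Z\,\mathrm{KL}(p^+\|p^*)+\frac\varepsilon e+\Gamma(s),\tag{12}$$

where

$$\Gamma(s)=(\tau-\sigma-\sigma s)D+\sigma s^2(R-H^*)+(\tau-\sigma)(H-H^+).$$

**The cost of the cap.** We show that $\Gamma(s)\le\min\{\Delta,\Delta^2\}$ for some $s\in[0,1]$. If $\sigma=\tau$, then $\Gamma(0)=0$. Otherwise $\tau>\sigma=1/(R-H)\ge1/R$, so $\Delta=\tau R-1>0$ and

$$\Gamma(0)=(\tau-\sigma)(H^*-H^+)\le(\tau-1/R)R=\Delta.$$

It remains to obtain $\Delta^2$ when $\Delta\le1$. Put $z=\tau/\sigma-1=\Delta-\tau H\in(0,1]$.

- If $D\le0$, take $s=0$. The first two terms of $\Gamma$ then sum to at most $0$.
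- If $D>0$, take $s=z$. The first term vanishes, and the second is at most $\sigma z^2(R-H)=z^2$.

In both cases the third term is at most $\sigma zH\le z\tau H=z(\Delta-z)$. Hence $\Gamma(s)\le z\Delta\le\Delta^2$.

**Contraction.** Let $\kappa_t=\mathrm{KL}(p_{\theta^t}\|p^*)$, so $\kappa_0\le\Lambda$. The choice of $\sigma$ gives

$$Z/\sigma=1+1/\sigma+H\ \ge\ 1+\max\{R,1/\tau\}=R/\gamma.$$

Suppose that none of $\theta^1,\dots,\theta^T$ meets the claimed bound. By (12), for every $t<T$,

$$\varepsilon/2<\sigma_tR\,(\kappa_t-\kappa_{t+1}/\gamma),$$

where $\sigma_t\le\tau$ is the strength used in step $t$. In particular $\kappa_{t+1}<\gamma\kappa_t$. Taking $t=T-1$ gives

$$\varepsilon/2<\tau R\gamma^{T-1}\Lambda\le RM\gamma^{T-1}\le\varepsilon/2,$$

a contradiction.

**Running time and monotonicity.** An iteration, including the evaluation of $L$, takes $O(|p|)$ operations. The bounds on $T$ follow from $\gamma\le R/(R+1)$ and $\gamma\le\tau R$. If $\tau R<1$, then $\Delta=0$ and $\sigma=\tau$ in every step. By (2) and (7),

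$$L(\theta^+)-L(\theta)\ge\mathbb E_qg+\tau\beta_p(g)=Z\,\mathrm{KL}(p^+\|p)\ge0.\qquad\square$$

### A.3 Proof of Theorem 3

**Part 1.** Let $p$ be stationary with entropy $H$, and let $p^*$ be optimal. Put $f=\log(p^*/p)$ and $R'=1+H+1/\tau$. By (9),

$$\mathbb E_qf=-\tau R'\,\mathrm{KL}(p\|p^*)-\tau\beta_p(f).$$

Lemma 4 with $R'$ and $s=0$ now gives $L^*-L(\theta)=\mathbb E_qf+\tau(H^*-H)\le Me^{U-R'}$.

**Part 2.** Let $\theta,\theta'$ be stationary, with distributions $p,p'$ and entropies $H\le H'$. Put

$$f=\log(p'/p),\qquad J=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p),\qquad \xi=\sqrt{2J/d_{\min}}.$$

We bound $J$ and $\|f\|_\infty$ in terms of each other.

*Step 1: bounding $J$.* Let $C=1/\tau+H$ and $\chi(u)=(C+u)e^u$. Subtracting the identities (9) for $p$ and $p'$ gives

$$\sum_{\mathbf x}\bigl(\chi(\log p')-\chi(\log p)\bigr)f=-(H'-H)\,\mathrm{KL}(p'\|p)\le0.$$

We have $\chi'(u)=e^u+(C+u)e^u\ge e^u-e^{-C-1}$. Each summand is therefore at least $(p'-p)f-e^{-C-1}f^2$. Since $\sum(p'-p)f=J$,

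$$J\le e^{U-1/\tau-1}\|f\|_\infty^2.\tag{13}$$

*Step 2: positive data flow.* Condition (6) implies $\tau U\le1$. By (9), every sum unit or sum edge $a$ has $d_a\le2\min\{\mu_a,\mu'_a\}$. If $d_a>0$, the data-processing inequality for the event $F_a=1$ gives

$$J\ \ge\ (\mu'_a-\mu_a)\log\frac{\mu_a'}{\mu_a}\ \ge\ \frac{d_{\min}}2\log^2\frac{\mu'_a}{\mu_a}.$$

Thus $|\log(\mu_a'/\mu_a)|\le\xi$. It follows that $|\log(\theta'_{n,c}/\theta_{n,c})|\le2\xi$ whenever $d_{n,c}>0$. It also follows that $|d_n/\mu_n-d_n/\mu_n'|\le2\xi$ for every sum unit, because both ratios lie in $[0,2]$.

*Step 3: entropies.* We claim that $|h_n-h_n'|\le K_n\Lambda\xi/2$, where $K_n$ is the size of the scope of $n$.

Suppose first that $n$ is a sum unit with $d_n>0$. By Lemma 1 and the chain rule, $\mu_n\mathrm{KL}(p_n\|p_n')\le\mathrm{KL}(p\|p')$, and likewise with $p$ and $p'$ exchanged. The two divergences between $p_n$ and $p_n'$ therefore sum to at most $\xi^2$. By Pinsker's inequality, their total variation distance is at most $\xi/2$. Lemma 3 gives

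$$h_n-h_n'\le\sum(p_n-p_n')(-\log p_n')\le\Lambda\xi/2,$$

and the reverse bound is symmetric.

The other units follow by bottom-up induction. Input units have zero entropy, and at a product unit both entropies and scope sizes add. At a sum unit with $d_n=0$, (8) gives $h_n=\log\sum_ce^{h_c}$, which is 1-Lipschitz in the maximum norm.

*Step 4: zero data flow.* If $d_{n,c}=0$, then (8) reads $\log\theta_{n,c}=h_c-h_n-d_n/(\tau\mu_n)$. Using $K\le|p|$ and $\Lambda\le2|p|/\tau$, we get

$$|\log(\theta'_{n,c}/\theta_{n,c})|\le K\Lambda\xi+2\xi/\tau\le4|p|^2\xi/\tau.$$

By Step 2 and $\tau\le1$, the final bound holds for all sum edges. Hence $\|f\|_\infty\le4|p|^3\xi/\tau$. Substituting into (13) and using (6),

$$J\le\frac{32\,|p|^6}{e\,\tau^2d_{\min}}\,e^{U-1/\tau}J\le\frac{32}{12e}\,J.$$

As $32<12e$, we conclude that $J=0$. So $p=p'$, and $\theta_{n,c}=\mu_{n,c}/\mu_n$ gives $\theta=\theta'$. By Lemma 3, this stationary point exists and is the global maximizer. $\square$

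### A.4 Proof of Theorem 1

A *coin* is a sum unit over the two indicators of a Boolean variable. Its parameter $t$ is the probability of the value $1$, and $H(t)$ is its entropy.

**A root with three branches.** Let the root have three product children, numbered $0,1,2$ and distinguished by two dedicated variables. Branch 0 sets all other variables to zero. The dataset consists of $N-1$ copies of this assignment and one sample in branch 1. Put $\rho=1/N$.

Suppose branches 1 and 2 have entropies $y_1,y_2$, and branch 1 gives its sample probability $e^{-\ell}$. Maximizing $L$ over the root parameters $\pi$ gives $V(y_1,y_2)-\rho\ell$, where

$$V(y_1,y_2)=\max_\pi\bigl[(1-\rho)\log\pi_0+\rho\log\pi_1+\tau\mathcal H\bigr],\qquad\mathcal H=H(\pi)+\pi_1y_1+\pi_2y_2.$$

The bracket is strictly concave in $\pi$, and its maximizer is positive. By the envelope theorem, $\nabla V=\tau(\pi_1,\pi_2)$. The Lagrange conditions, as in (8), give

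$$\log\pi_2=y_2-\mathcal H-\frac1\tau,\qquad\frac\rho{\pi_1}=\tau\Bigl(y_2-y_1+\log\frac{\pi_1}{\pi_2}\Bigr).\tag{14}$$

**Parameters of the reduction.** We reduce from Clique (Karp, 1972). Let the graph have $v$ vertices and a nonempty edge set $E$, and let $r\in\{2,\dots,v\}$ be the target clique size. We may assume that $v$ is large. Set

$$K=v^{\lceil26/\delta\rceil},\qquad\bar K=K\log2,\qquad A=\bar K-1/\tau\ge v^{26},\qquad\vartheta=A/\bar K,$$

$$k=v^9,\qquad B=k\log2,\qquad\alpha=\frac1r+\frac1{r-1}.$$

Choose an integer $m\in[A/(2v^{23}),\,A/v^{23}]$ and put $W=3mv^{10}$. Then $\log K\le W\le3A/v^{13}$.

Choose an integer $N$ within $1$ of $B/(\tau\vartheta\alpha)$. Since $\tau$ is bounded and $\tau,\vartheta\ge1/K$, we have $N=\Omega(v^9)$ and $N\le\mathrm{poly}(K)$. Hence

$$\rho=\tau\vartheta\alpha'/B\le\tau\vartheta\qquad\text{for some }\alpha'=\alpha(1+O(v^{-9})).$$

**The circuit.** We use $m$ copies of the following gadget, on disjoint variables. Each vertex has a block of $k$ variables with one coin each. Each graph edge has one selector variable. A sum unit, called the *choice unit*, has one product child for each $\{i,j\}\in E$. This child sets the selector of $\{i,j\}$ to one, contains the coins of blocks $i$ and $j$, and sets the other variables of the gadget to zero.

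The remaining $K_0=K-2-m(vk+|E|)\ge K-W$ variables are padding, with one coin each.

- Branch 1 contains all vertex coins, and sets selectors and padding to zero. Its sample sets all vertex variables to one.
- Branch 2 contains the $m$ choice units and all padding coins.

The vertex coins are shared between the two branches. This is a deterministic PC with three layers of sum units, and its size is $O(K+mv^{12})=O(K)$.

In one copy, let $g_i=\sum H(t)$ and $\ell_i=-\sum\log t$, with both sums over the coins of block $i$. Padding coins and choice units receive no data, and $V$ increases with $y_2$. At an optimum, the padding coins are therefore fair, and each choice unit has entropy $\log\sum_{\{i,j\}\in E}e^{g_i+g_j}$. We restrict attention to such parameters. Then

$$(y_1,y_2)\in Q:=[0,W]\times[\bar K-W,\bar K].$$

**The function $V$ is nearly affine on $Q$.** The first equation of (14) can be written as

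$$\pi_2y_2=(y_2-1/\tau)-\log\pi_2-H(\pi)-\pi_1y_1.$$

This gives $\pi_2y_2\ge A-3W\ge1$, so $\pi_2\ge1/K$. In turn, $\pi_2y_2\le A+\log K\le A+W$. Hence $|\pi_2-\vartheta|\le3\vartheta W/A$.

If $\pi_1\ge K^{-2}$, the second equation of (14) gives $\rho/\pi_1\ge\tau(\bar K-2W-2\log K)\ge\tau K/2$. In all cases, then, $\pi_1\le2\vartheta/K\le3\vartheta W/A$. Integrating $\nabla V$ within $Q$, we obtain

$$\bigl|V(y_1,y_2)-V(0,\bar K)-\tau\vartheta(y_2-\bar K)\bigr|\le6\tau\vartheta W^2/A\le54\,\tau\vartheta m/v^3.$$

Up to this error, the objective separates over the copies:

$$L^*=C_0+\tau\vartheta m\bigl(\max\Psi+O(v^{-3})\bigr).\tag{15}$$

Here $C_0=V(0,\bar K)+\tau\vartheta\bigl((K_0-K)\log2+2mB\bigr)$, and $\Psi$ is the following function of the coins of one copy:

$$\Psi=\log\sum_{\{i,j\}\in E}e^{g_i+g_j-2B}-\frac{\alpha'}B\sum_i\ell_i.$$

Define $\varphi(x)=\log\frac{x(x-1)}2-\alpha x$. Then $\varphi(r)\ge-3$, $\varphi'(r)=0$, and $\varphi''\le-2/v^2$ on $[2,v]$.

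**If there is an $r$-clique.** Set $t=1/2$ in its blocks and $t=1$ elsewhere. Clique vertices have $g_i=\ell_i=B$, and the others have $\ell_i=0$. Thus $\max\Psi\ge\varphi(r)-O(v^{-3})$.

**If there is no $r$-clique.** For every coin, Pinsker's inequality gives

$$\log(2t)\le2|t-\tfrac12|\le\sqrt{2(\log2-H(t))}.$$

Summing over a block and applying Cauchy–Schwarz yields $\ell_i\ge B-\sqrt{2k(B-g_i)}$.

Let $I=\{i:g_i\ge B-v\}$, and let $E_I$ be the number of edges inside $I$. Each $i\in I$ has $\ell_i/B\ge1-O(v^{-4})$, so

$$\Psi\le\log(E_I+v^2e^{-v})-\alpha|I|+O(v^{-3}).$$

There are three cases.

- If $E_I=0$, the right side is below $\varphi(r)-1$.
- If $E_I\ge1$ and $|I|\ne r$, then $\log E_I-\alpha|I|\le\varphi(|I|)\le\varphi(r)-v^{-2}$.
- If $E_I\ge1$ and $|I|=r$, then $E_I\le\binom r2-1$, so again $\log E_I-\alpha|I|\le\varphi(r)-v^{-2}$.

Therefore $\max\Psi\le\varphi(r)-v^{-2}+O(v^{-3})$.

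**The gap.** Note that $\tau\vartheta A=\Delta_0^2/(1+\Delta_0)\ge\frac12\min\{\Delta_0,\Delta_0^2\}$. By (15), the value $L^*$ lies above or below

$$C_0+\tau\vartheta m\bigl(\varphi(r)-\tfrac12v^{-2}\bigr)$$

according to whether an $r$-clique exists. Its distance from this number is at least

$$\frac{\tau\vartheta m}{4v^2}\ \ge\ \frac{\tau\vartheta A}{8v^{25}}\ \ge\ \frac v{16}\,K^{-\delta}\min\{\Delta_0,\Delta_0^2\}.$$

This distance is at least inverse polynomial in $K$. The comparison value is computable to any inverse polynomial accuracy in polynomial time, since $V(0,\bar K)$ is the maximum of an explicit concave function of two variables. An approximation of $L^*$ as in the theorem thus decides Clique. So do near-optimal parameters, since $L$ can be evaluated efficiently. $\square$

### A.5 Proof of Proposition 1

Use the three-branch root of Sec. A.4 with twelve shared coins and $K-14$ padding variables. Branch 1 contains the twelve coins and sets the padding to zero. Its sample sets all twelve variables to one. Branch 2 contains the twelve coins and one coin for each padding variable. Then $|S|=1+2^{12}+2^{K-2}$.

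Put $\omega=2^{K-14}e^{-1/\tau}=\Theta(e^{U-1/\tau})$ and $N=\lfloor1/(80\tau\omega)\rfloor$. We have $2^{14}\omega\le K^{-2}$ and $80\tau\omega\le\rho\le81\tau\omega$.

Let $g=\sum H(t)$ and $\ell=-\sum\log t$ over the twelve coins. After optimizing the root and the padding, the objective is

$$G(g)-\rho\ell,\qquad G(g)=V\bigl(g,\ g+(K-14)\log2\bigr).$$

By (14), $\pi_2=\omega e^{g-\mathcal H}$. If $\pi_1>\pi_2$, then (14) also gives $\pi_1\le81\omega/((K-14)\log2)\le\omega$. So $\pi_1,\pi_2\le\omega e^g\le K^{-2}$ in every case, and hence $\mathcal H\le1$ for large $K$. It follows that $\tau\omega e^{g-1}\le G'(g)\le2\tau\omega e^g$.

The rescaled objective $\Phi=(G(g)-G(0)-\rho\ell)/(\tau\omega)$ therefore satisfies

$$(e^g-1)/e-81\ell\ \le\ \Phi\ \le\ 2(e^g-1)-80\ell.$$

If $\ell\le1$, then $\sum(1-t)\le1$, so $g\le12H(1/12)\le\log(12e)$ and $\Phi<66-80\ell$. In particular $\Phi<0$ when $\ell=1$, while $\Phi=0$ when $\ell=0$. The maximum of $L$ over the compact set $\{\ell\le1\}$ is thus attained where $\ell<1$. It is a local maximum of $L$, and it has $\Phi<66$.

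With twelve fair coins, $\Phi\ge4095/e-972\log2>800$. The local maximum is therefore more than $700\tau\omega$ below $L^*$. $\square$

## B Method Details

### B.1 Finite Precision

Start Algorithm 1 from uniform parameters. Replace each exact update by normalized rational parameters whose logarithms are within $\zeta/|p|$ of the exact ones, where $\zeta\le1$. Then $\log p^+$ changes by at most $\zeta$ at every point. Both $L(\theta^+)$ and $\mathrm{KL}(p^+\|p^*)$ change by $O(\zeta(1+\tau)(1+\Lambda))$.

Take $\zeta$ inverse polynomial in $|p|+\tau+1/\tau+1/\varepsilon$. Then (12) holds for the rounded update with $\varepsilon/2$ in place of $\varepsilon/e$, which is all that the contraction argument uses. Rounding errors do not accumulate, because (12) holds from every positive starting point.

By (7), the exact update satisfies $\mu^+_{n,c}\ge\mu_{n,c}/(1+R+1/\tau)$. Since $\theta_{n,c}\ge\mu_{n,c}$, the logarithms of all parameters stay polynomially bounded for $T$ iterations. Running with accuracy $\varepsilon/2$ and comparing iterates to accuracy $\varepsilon/4$ thus gives the error bound of Theorem 2 in polynomial time in the bit model.

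### B.2 Softened Data and Non-Deterministic PCs

Theorems 2 and 3 hold for any distribution $q$ on $S$, and Algorithm 1 uses only its flows. They therefore apply when entropy regularization is combined with the data softening of Liu and Van den Broeck, provided the PC has full support so that the softened likelihood is finite.

For a non-deterministic PC, those authors regularize the joint entropy of the observed and hidden variables inside EM. Each M-step is an instance of (1) for the augmented deterministic PC, with $q$ the data completed by the current posterior. Our guarantees apply to each such M-step, with $U$ the logarithm of the augmented support size. They do not assert global convergence of the outer EM iteration.
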